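# On the Sample Complexity of Constrained Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained cooperative multi-agent reinforcement learning (MARL), agents that randomize independently maximize a common reward under safety constraints. We study how many samples from a generative model are needed to learn a stationary product policy that is globally $\epsilon$-optimal and violates each constraint by at most $\epsilon$. For $S$ states, $A$ joint actions and a fixed discount factor $\gamma\ge 1/2$, we prove that the minimax sample complexity is
$$\widetilde\Theta\Big(\frac{SA}{\epsilon^2}\min\Big\{S,\frac1\epsilon\Big\}\Big),$$
provided that $S$ and $1/\epsilon$ exceed a constant and $S\le A^{1/(1-\gamma)}$. The problem is therefore statistically harder than both cooperative MARL and single-agent RL with one constraint, which need $\widetilde\Theta(SA/\epsilon^2)$ samples. The lower bound holds with two agents, one constraint, Slater's condition and zero duality gap. The upper bound assumes only feasibility, has no error floor, and depends polylogarithmically on the number of constraints. Our algorithm trains centrally and solves one nonconvex planning problem, so its guarantee concerns samples and not running time.

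## 1 Introduction

Constrained cooperative MARL models a team that shares a reward and must keep several safety scores above given thresholds. Each agent observes the state and draws its own action, so the team follows a product policy. The two basic special cases are well understood. Write $H=1/(1-\gamma)$. Without constraints, $\widetilde\Theta(SAH^3/\epsilon^2)$ samples are necessary and sufficient (Azar et al., 2013; Li et al., 2020). The same holds for one agent with one constraint that may be violated by $\epsilon$ (Vaswani et al., 2022).

Chen et al. (2024) showed that the combination behaves differently. Independence imposes quadratic equations on the occupation measure, and strong duality can fail. They asked whether the problem is harder than its two special cases. Nonconvexity suggests a computational obstacle, but it does not tell us whether more data are needed.

***Q1:*** *Does constrained cooperative MARL require more samples than its special cases, even with unlimited computation?*

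Chen et al. (2024) also gave sample bounds of $\widetilde{\mathcal O}(\epsilon^{-5})$ for a primal-dual algorithm and $\mathcal O(\epsilon^{-4})$ for a primal algorithm. Each guarantee contains an error that does not vanish, caused by the duality gap and by an advantage gap respectively. Estimating the whole transition kernel removes such errors, at a cost quadratic in $S$.

***Q2:*** *Can a globally near-optimal product policy be learned with a number of samples nearly linear in $SA$, and at what rate in $\epsilon$?*

### 1.1 Our Contributions

We answer both questions for stationary product policies in the tabular generative model.

We prove a lower bound of $\widetilde\Omega(SAH^3\epsilon^{-2}\min\{S,H/\epsilon\})$ samples when $H\ge\max\{2,\log_AS\}$ and $\min\{S,H/\epsilon\}$ exceeds a constant (Theorem 1). It holds for instances with zero duality gap, so assuming strong duality does not restore the single-agent rate.

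We then give an algorithm that uses $\widetilde{\mathcal O}(SAH^3\epsilon^{-2}\min\{S,H^4/\epsilon\})$ samples on every feasible instance (Theorem 4). The best policy of an empirical model may overfit. We show that its empirical values can be nearly attained in the true model after a small correlated correction at each state (Theorem 2). We also show that the correlation can then be removed (Theorem 3).

In the range of the lower bound, the two bounds match up to logarithmic factors for fixed $\gamma$. They also match in $H$ when $\epsilon\le H/S$. For larger $\epsilon$ we do not determine the power of $H$.

### 1.2 Related Work

**Constrained cooperative MARL:** The closest work is Chen et al. (2024), whose model we use. Lu et al. (2021), Ying et al. (2023) and Fan et al. (2026) prove stationarity guarantees for decentralized primal-dual methods. Alatur et al. (2023) learn Nash policies in constrained Markov potential games. These guarantees do not give global optimality.

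**Sample complexity of constrained RL:** HasanzadeZonuzy et al. (2021) obtained a single-agent bound quadratic in $S$, and Vaswani et al. (2022) removed the extra factor $S$. We show that for product policies this factor is necessary at high accuracy. It also arises in reward-free RL (Jin et al., 2020), where all rewards must be handled. Our instances have just two reward functions, both known.

**Techniques:** Our lower bound embeds tolerant uniformity testing (Valiant and Valiant, 2011; Canonne et al., 2022). It uses moment matching with the change of measure of Wu and Yang (2016), and a routing tree as in Jaksch et al. (2010). The upper bound uses offset empirical processes (Liang et al., 2015), Maurey's sparsification, and stochastic mirror descent on occupation measures (Jin and Sidford, 2020). Splitting an occupation measure into those of deterministic policies is classical (Feinberg and Rothblum, 2012), and our way of sampling a splitting is modeled on Wilson (1996).

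## 2 Learning in Constrained Cooperative MARL

There are $M$ agents, a state space $\mathcal S$ of size $S$, and a joint action space $\mathcal A=\prod_i\mathcal A^{(i)}$ of size $A$. The transition kernel is $\mathcal P$ and the initial distribution is $\rho$. The reward $r_0$ and the safety scores $r_1,\dots,r_K$ map $\mathcal S\times\mathcal A$ to $[0,1]$. All policies are stationary. Define
$$x_\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a),\qquad x_\pi(s)=\sum_ax_\pi(s,a),\qquad V_k(\pi)=\langle x_\pi,r_k\rangle .$$
A product policy has the form $\pi(a|s)=\prod_i\pi^{(i)}(a^{(i)}|s)$. The problem is
$$\max_{\text{product policy }\pi}V_0(\pi)\quad\text{s.t.}\quad V_k(\pi)\ge\xi_k,\quad k=1,\dots,K.\tag{1}$$
We assume it is feasible and let $\pi^*$ be optimal. A product policy $\pi$ is an **$\epsilon$-solution** if $V_0(\pi)\ge V_0(\pi^*)-\epsilon$ and $V_k(\pi)\ge\xi_k-\epsilon$ for all $k\ge1$.

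The duality gap is $\inf_{\lambda\ge0}\max_\pi[V_0(\pi)+\sum_{k\ge1}\lambda_k(V_k(\pi)-\xi_k)]-V_0(\pi^*)$. The Slater margin is the maximum of $\min_{k\ge1}(V_k(\pi)-\xi_k)$ over product policies.

The learner knows everything except $\mathcal P$. A query $(s,a)$ returns an independent sample from $\mathcal P_{s,a}:=\mathcal P(\cdot|s,a)$. An algorithm with budget $Q$ makes at most $Q$ adaptive queries and outputs a product policy.

An **episode** is a trajectory that stops with probability $1-\gamma$ after each action. Its expected visit counts are $x_\pi$, and its last state-action pair has law $x_\pi/H$.

## 3 Constrained Cooperative MARL Needs More Samples

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $M\ge2$ and $K\ge1$, and let every agent have at least two actions. Suppose that $H\ge\max\{2,\log_AS\}$ and $\bar n:=\min\{S,H/\epsilon\}\ge1/c$. Consider an algorithm that outputs an $\epsilon$-solution with probability at least $2/3$ on every instance with these parameters that has zero duality gap and Slater margin at least $H/200$. Its budget satisfies*
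$$Q\ \ge\ c\,\frac{SAH^3}{\epsilon^2}\cdot\frac{\bar n}{\ln\bar n}.$$

*Proof Sketch of Theorem 1.* The team picks one of $\Theta(SA)$ arms. Each arm leads to an unknown, nearly uniform distribution on $\Theta(\bar n)$ coordination states. There the actions $(0,0)$ earn reward, the actions $(1,1)$ earn safety, and disagreement earns nothing.

Independent agents cannot mix the two useful outcomes without disagreeing. They must therefore nearly partition the coordination states into reward states and safety states. We place the threshold between two values attainable under the uniform distribution. Only an arm far enough from uniform can then meet it without wasting reward. Recognizing such an arm is a tolerant testing problem, and its cost is paid for a constant fraction of the arms. Appendix A gives the full proof. $\square$

## 4 Plan-Repair-Round Algorithm

Fix $\epsilon\in(0,H]$ and a failure probability $\beta\in(0,1)$. For a sufficiently large absolute constant $C$, set
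$$\epsilon_0=\frac{\epsilon}{400},\quad \Lambda=\ln\frac{8SA(K+1)H^2}{\epsilon_0\beta},\quad p=\Big\lceil\frac{H\Lambda}{\epsilon_0}\Big\rceil,\quad \eta=\frac{\epsilon_0}{pH^2},\quad m=\Big\lceil\frac{CH^7\Lambda^4}{\epsilon_0^3}\Big\rceil.\tag{2}$$
Let $\widehat{\mathcal P}$ be the empirical kernel from $m$ queries per pair, and let $\widehat V_k$ denote values under $\widehat{\mathcal P}$.

### 4.1 Empirical Policies Can Be Repaired

Given a policy $\pi$, the **$\pi$-augmented MDP** is the true MDP with one extra action $\bot$, meaning "follow $\pi$". Its transitions and rewards at $s$ are the averages under $\pi(\cdot|s)$. One query simulates one step of $\bot$. For a policy $\sigma$ of this MDP, the **deviation mass** at $s$ is
$$g_\sigma(s)=\sum_{a\ne\bot}x_\sigma(s,a).$$

**Theorem 2.** *With the parameters (2), the following holds with probability at least $1-\beta/8$, simultaneously for all policies $\pi$. The $\pi$-augmented MDP has a policy $\sigma$ such that*
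$$g_\sigma(s)\le\eta\ \text{ for all }s,\qquad V_k(\sigma)\ge\widehat V_k(\pi)-\epsilon_0\ \text{ for }k=0,\dots,K.$$

**Proof logic.** We dualize the deviation constraints with prices $b(s)\ge0$. The dual solution reduces to an optimal value function of the original MDP, with a weighted sum of the $r_k$ minus a price vector as its reward. It depends on $\pi$ only through the weights and prices.

Ignoring $H$ and logarithms, the sampling error of this function is at most $\sqrt{(1+\|b\|_1)/m}$. The dual objective offsets this by $\eta\|b\|_1$, which leaves at most $1/\sqrt m+1/(\eta m)$. Since $\eta$ is of order $\epsilon^2$, it suffices to take $m$ of order $\epsilon^{-3}$. See Appendix B.

### 4.2 Small Deviations Can Be Rounded

The policy $\sigma$ needs a shared coin to decide whether to deviate. A deterministic policy $f$ of the augmented MDP does not. At each state it plays either $\pi(\cdot|s)$ or a single joint action, so it is a product policy whenever $\pi$ is.

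**Last-exit rounding** processes the states one at a time. For state $s$, it simulates one episode of the current policy started at $s$. It then fixes the action at $s$ to be the last action that this episode took there.

**Theorem 3.** *Let $\sigma$ be a policy of an augmented MDP and let $f$ be its last-exit rounding. For any integer $p\ge1$ and any $\eta>0$, with probability at least $7/8$ all $k=0,\dots,K$ satisfy*
$$V_k(\sigma)-V_k(f)\le H\Big(\frac{2\ln(32(K+1))}{p}+256\,p\eta H+128\sum_s\big(g_\sigma(s)-\eta\big)_+\Big).$$

**Technical novelty.** Rounding one state changes the occupancy of the others, so the errors do not form an independent sum. We instead reveal $f$ through $p$ of its own episodes and bound the $p$-th moment of its value. No bound on individual state occupancies is needed. See Appendix C.

### 4.3 The Algorithm and Its Guarantee

**Algorithm 1** (Plan-Repair-Round). Let $I=S(A+1)$, $T=\lceil6400H^6I\ln I/\epsilon_0^2\rceil$ and $R=\lceil\log_2(4/\beta)\rceil$.

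1. **Plan.** Form $\widehat{\mathcal P}$. Let $\widehat\pi$ maximize $\widehat V_0$ over product policies with $\widehat V_k\ge\xi_k-\epsilon_0$ for all $k\ge1$. Put $y_k=\widehat V_k(\widehat\pi)$ for $k=0,\dots,K$.
2. Let $\mathcal C$ be the polytope of distributions $\mu$ on $\mathcal S\times(\mathcal A\cup\{\bot\})$ satisfying
$$H\sum_{a\ne\bot}\mu(s,a)\le\eta\ \text{ for all }s,\qquad H\langle\mu,r_k\rangle\ge y_k-\epsilon_0\ \text{ for all }k.$$
3. Repeat the following $R$ times in the $\widehat\pi$-augmented MDP, with fresh samples.
   - **Repair.** Run $T$ steps of the mirror descent of Lemma 4 over $\mathcal C$ to obtain $\bar\mu$. Set $\sigma(a|s)\propto\bar\mu(s,a)$, playing $\bot$ at states of zero mass.
   - **Round.** Apply last-exit rounding to $\sigma$ and keep the result as a candidate. Abandon the rounding if it needs more than $8SH$ queries.
4. **Validate.** Form a new empirical model from $m$ queries per pair, with values $\widetilde V_k$. Output the candidate $f$ that maximizes $\min_k(\widetilde V_k(f)-y_k)$.

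If a required set is empty, the algorithm outputs an arbitrary product policy.

**Theorem 4.** *For every feasible instance of (1), Algorithm 1 outputs an $\epsilon$-solution with probability at least $1-\beta$, using $\mathcal O(SAH^7\Lambda^4/\epsilon^3)$ queries. Its first step alone, with $m$ replaced by $\lceil CSH^3\Lambda/\epsilon_0^2\rceil$, has the same guarantee. The cheaper of the two uses*
$$\mathcal O\Big(\frac{SAH^3\Lambda^4}{\epsilon^2}\min\Big\{S,\frac{H^4}{\epsilon}\Big\}\Big)\quad\text{queries}.$$

The second statement is a standard uniform convergence bound. Both statements are proved in Appendix D.

**Comparison with the existing art.** Theorem 4 improves the rates $\epsilon^{-5}$ and $\epsilon^{-4}$ of Chen et al. (2024) to $\epsilon^{-3}$. It removes both of their error floors and does not need Slater's condition. Their algorithms are decentralized and use simple updates, whereas ours is centralized and begins with a nonconvex optimization. Its output is executed without communication or shared randomness.

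## 5 Product Policies vs. Joint Policies

Theorems 1 and 4 together give the minimax rate.

**Corollary 1.** *Under the parameter conditions of Theorem 1 and for fixed $\gamma$, the smallest budget that yields an $\epsilon$-solution with probability $2/3$ on all feasible instances is $\widetilde\Theta(SA\epsilon^{-2}\min\{S,\epsilon^{-1}\})$. If also $\epsilon\le H/S$, it is $\widetilde\Theta(S^2AH^3/\epsilon^2)$ uniformly in $\gamma$.*

The table compares the three settings in this range.

| Setting | Samples for fixed $\gamma$ |
|---|---|
| Product policies, no constraint | $\widetilde\Theta(SA/\epsilon^2)$ |
| Shared randomness, one constraint | $\widetilde\Theta(SA/\epsilon^2)$ |
| Product policies, $K\ge1$ constraints | $\widetilde\Theta(SA\min\{S,1/\epsilon\}/\epsilon^2)$ |

On the instances of Theorem 1, shared randomness does not increase the optimal value. It still reduces the number of samples by a factor $\min\{S,H/\epsilon\}$, up to logarithms.

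## 6 Conclusion

For a fixed discount factor and in the range of Theorem 1, we have determined the sample complexity of constrained cooperative MARL up to logarithmic factors. One constraint on two independent agents raises the rate from $\epsilon^{-2}$ to $\epsilon^{-3}$ on large state spaces, and further constraints add only logarithmic factors. The optimal power of $H$ in the $\epsilon^{-3}$ term lies between $4$ and $7$ and remains open.

# Appendix

Lemmas 1–4 are stated and proved in Appendix E.

## A Proof of Theorem 1

We take $K=1$, since the constraint can be repeated.

**Parameters.** Let $d=\lceil\log_A\lfloor S/4\rfloor\rceil$ and $\kappa=\gamma^{d+2}H/(1+\gamma)$. Since $d\le H+1$, $\gamma\ge1/2$ and $\gamma^H\ge1/4$, we have $H/48\le\kappa\le H$. Set
$$\delta=\frac{1024\epsilon}{\kappa},\qquad n=\Big\lfloor\min\Big\{\frac S8,\frac1{2\delta}\Big\}\Big\rfloor,\qquad D=\lceil\log_2(100n)\rceil,\qquad L=8D,$$
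$$w=\frac{\delta L}{n},\qquad u=\frac{1-w}{2n},\qquad\tau=nu\delta .$$
Then $n=\Theta(\bar n)$. For small enough $c$ we have $n\ge32000$ and $L\le n/128$. Consequently
$$\delta L\le1,\qquad w\le\delta/128,\qquad\delta/4\le\tau\le u/2.\tag{3}$$

Take $\omega_0,\omega_1,\zeta_0,\zeta_1$ from Lemma 1, and put $\zeta=(\zeta_0+\zeta_1)/2\in[1/8,1]$. For $Z\in[-L,L]^n$, write $\overline Z=\frac1n\sum_j|Z_j|$. Call $Z$ *good* if $\zeta\le\overline Z\le2$, and *bad* if $\overline Z\le\zeta-1/16$.

**The instances.**

- The initial state is the root of a deterministic tree with at most $A$ children per node. The joint action selects a child, and every child can be selected. The tree has $\lfloor S/4\rfloor$ leaves, all at depth $d$.
- An *arm* is a leaf together with a joint action. There are $N=A\lfloor S/4\rfloor$ arms, and arm $i$ has a hidden vector $Z^i\in[-L,L]^n$. Playing it keeps the state at the leaf with probability $\gamma$. Otherwise the next state is drawn from $q_i$. This law gives mass $w$ to a *tuning state* and mass $u(1\pm\delta Z^i_j)$ to the *coordination state* $(j,\pm)$, for $j=1,\dots,n$.
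- There are three absorbing states. The reward sink has $r_0=1$ and the safety sink has $r_1=1$. The third is a null sink. All other rewards and scores are zero.
- At a coordination state, the actions $(0,0)$ of agents 1 and 2 lead to the reward sink. The actions $(1,1)$ lead to the safety sink, and all others lead to the null sink.
- At the tuning state, agent 1 alone chooses between the reward sink and the safety sink.

Since $A\ge4$, the tree has at most $S/12+d\le S/4$ internal nodes. Thus at most $3S/4+4\le S$ states are used, and we pad with unreachable states. The threshold is $\xi_1=\kappa\theta$, where $\theta=\frac12+\zeta\tau\le\frac34$.

The waiting time at a leaf is geometric and independent of the arm used to exit. Summing over it shows that $V_0/\kappa$ and $V_1/\kappa$ are the probabilities of reaching the reward sink and the safety sink. In particular $V_0+V_1\le\kappa$. Always choosing safety gives a Slater margin of at least $\kappa/4\ge H/200$.

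**Step 1: a good arm gives zero duality gap.** Let arm $i$ be good, and let $B$ contain one coordination state from each pair. By switching one pair at a time, we can move $q_i(B)$ from $nu-\tau\overline{Z^i}$ up to $nu+\tau\overline{Z^i}$ in steps of at most $2u\delta L\le w$. Since $\theta=nu+w/2+\zeta\tau$, some such $B$ has $q_i(B)\in[\theta-w,\theta]$.

Play arm $i$, choose safety on $B$, and choose reward at the other coordination states. Randomize at the tuning state to make the safety probability exactly $\theta$. This product policy has $V_1=\xi_1$ and $V_0=\kappa-\xi_1$. Since $V_0+V_1\le\kappa$, the multiplier $\lambda=1$ certifies both its optimality and a zero duality gap.

**Step 2: an $\epsilon$-solution must use the good arm.** Suppose that arm $i^*$ is good and all other arms are bad. Let $\pi$ be an $\epsilon$-solution, and let $\alpha_i$ be its probability of exiting through arm $i$. These weights sum to one and do not depend on the hidden vectors. Put $q=\sum_i\alpha_iq_i$ and $\epsilon'=\epsilon/\kappa=\delta/1024$.

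At a coordination state $s$, let $\pi_{ab}(s)$ be the probability that agents 1 and 2 play $(a,b)$. Let $\ell=1-\pi_{00}-\pi_{11}$. Independence gives
$$\ell\ge\pi_{01}+\pi_{10}\ge2\sqrt{\pi_{01}\pi_{10}}=2\sqrt{\pi_{00}\pi_{11}}\ge2\min\{\pi_{00},\pi_{11}\}.$$
Hence the set $B=\{s:\pi_{11}(s)\ge\pi_{00}(s)\}$ satisfies $|\pi_{11}(s)-\mathbf 1_B(s)|\le\frac32\ell(s)$.

By Step 1, $V_0(\pi)/\kappa\ge1-\theta-\epsilon'$ and $V_1(\pi)/\kappa\ge\theta-\epsilon'$. These two probabilities sum to $1-\sum_sq(s)\ell(s)$. It follows that $\sum_sq(s)\ell(s)\le2\epsilon'$ and $|V_1(\pi)/\kappa-\theta|\le\epsilon'$. The tuning state contributes between $0$ and $w$ to $V_1(\pi)/\kappa$. Using (3), we obtain
$$|q(B)-(nu+\zeta\tau)|\le4\epsilon'+w/2\le\tau/32.$$
As $\zeta\tau\le u/2$, the number $nu+\zeta\tau$ is at distance at least $\zeta\tau$ from every integer multiple of $u$. Also $|q_i(B)-u|B||\le\tau\overline{Z^i}$ for every arm. Therefore
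$$\zeta\tau-\frac{\tau}{32}\ \le\ \big|q(B)-u|B|\big|\ \le\ \tau\Big(\zeta-\frac1{16}+2\alpha_{i^*}\Big),$$
which gives $\alpha_{i^*}\ge1/64$.

**Step 3: good and bad arms are hard to distinguish.** Let
$$m_*=\Big\lfloor\frac{nHD}{12\delta^2L^2}\Big\rfloor=\Theta\Big(\frac{H^3n}{\epsilon^2\ln n}\Big).$$
We compare $m_*$ samples of one arm under $Z\sim\omega_0^{\otimes n}$ and under $Z\sim\omega_1^{\otimes n}$. Label each sample by whether it stays at the leaf, reaches the tuning state, or reaches pair $j$. The labels are independent of $Z$. Pair $j$ receives $N_j$ samples, where $N_j$ is binomial with success probability $2u/H\le1/(nH)$.

Given the labels, the signs in different pairs are independent. The signs $y\in\{\pm1\}^{N_j}$ in pair $j$ have density $\mathbb E\prod_l(1+\delta Z_jy_l)$ with respect to the uniform law. Expand this product. The terms of degree at most $D$ agree under $\omega_0$ and $\omega_1$, and each coefficient of degree $k$ differs by at most $2(\delta L)^k$. By Cauchy–Schwarz and Parseval, the total variation distance for pair $j$ is at most
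$$\Big(\sum_{k>D}\binom{N_j}{k}(\delta L)^{2k}\Big)^{1/2}.$$
For $k>D$ we have $\mathbb E\binom{N_j}{k}(\delta L)^{2k}\le(D/12)^k/k!\le4^{-k}$. Jensen's inequality and a sum over $j$ bound the total distance by $n2^{-D}\le1/100$.

Let $\Omega_0$ be $\omega_0^{\otimes n}$ conditioned on being bad, and let $\Omega_1$ be $\omega_1^{\otimes n}$ conditioned on being good. By Chebyshev's inequality, the excluded events have probabilities at most $256/n$ and $64/n$. So the laws of $m_*$ samples under $\Omega_0$ and $\Omega_1$ are within total variation $1/50$.

**Step 4: adaptive queries.** Suppose $Q\le m_*N/4$. Under $\mathbb P_0$, draw all hidden vectors independently from $\Omega_0$. Under $\mathbb P_i$, draw $Z^i$ from $\Omega_1$ instead. Let $E_i$ be the event that arm $i$ is queried at most $m_*$ times and the output has $\alpha_i<1/64$.

In every run, at most $N/4+64\le N/2$ of these events fail. Hence $\mathbb P_0(E_i)\ge1/2$ for some $i$. Generate the samples of every arm in advance. Then $E_i$ depends on arm $i$ only through its first $m_*$ samples, so Step 3 gives $\mathbb P_i(E_i)\ge0.48$.

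By Step 1, every instance drawn under $\mathbb P_i$ belongs to the class in the theorem. By Step 2, the algorithm fails on $E_i$. This contradicts the success probability $2/3$, so $Q>m_*N/4$. $\square$

## B Proof of Theorem 2

Work on the event of Lemma 2 and fix any policy $\pi$. The occupation measures of the $\pi$-augmented MDP are exactly the vectors $x\ge0$ satisfying
$$\sum_ax(s',a)-\gamma\sum_{s,a}x(s,a)\mathcal P(s'|s,a)=\rho(s')\quad\text{for all }s'.$$
Let $\mathcal X$ consist of those with $\sum_{a\ne\bot}x(s,a)\le\eta$ for all $s$. This polytope is nonempty, since we may always play $\bot$.

For a distribution $\lambda$ on $\{0,\dots,K\}$, write $r_\lambda=\sum_k\lambda_kr_k$. By the minimax theorem, it suffices to prove for every such $\lambda$ that
$$\max_{x\in\mathcal X}\langle x,r_\lambda\rangle\ge\sum_k\lambda_k\widehat V_k(\pi)-\epsilon_0.\tag{4}$$

By linear programming duality, the left side equals $\langle\rho,U\rangle+\eta\|b\|_1$ for some $b\ge0$ and some $U$ with
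$$U(s)\ge r_\lambda(s,a)-b(s)\mathbf 1\{a\ne\bot\}+\gamma\mathcal P_{s,a}U\quad\text{for all }s\text{ and }a\in\mathcal A\cup\{\bot\}.$$
Thus $U\ge W$, where $W$ is the optimal value function of the augmented MDP with reward $r_\lambda(s,a)-b(s)\mathbf 1\{a\ne\bot\}$. We have $W\le H$. We also have $W\ge0$, because $\bot$ carries no price.

For $a\in\mathcal A$, let $q(s,a)=r_\lambda(s,a)+\gamma\mathcal P_{s,a}W$. The Bellman equation reads
$$W(s)=\max\Big\{\sum_a\pi(a|s)q(s,a),\ \max_aq(s,a)-b(s)\Big\}.\tag{5}$$
Define $b'(s)=\max_aq(s,a)-W(s)$. By (5), $0\le b'\le b$. By definition,
$$W(s)=\max_{a\in\mathcal A}\big[r_\lambda(s,a)-b'(s)+\gamma\mathcal P_{s,a}W\big].$$
So $W$ is the function $W_{\lambda,b'}$ of Lemma 2. That lemma gives $(\widehat{\mathcal P}_{s,a}-\mathcal P_{s,a})W\le\Delta$ for all $(s,a)$, where $\Delta=(\eta\|b\|_1+\epsilon_0)/H$. The first term in (5) now yields
$$W(s)\ge\sum_a\pi(a|s)\big[r_\lambda(s,a)+\gamma\widehat{\mathcal P}_{s,a}W\big]-\Delta.$$
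Iterating this inequality in the empirical model gives
$$\sum_k\lambda_k\widehat V_k(\pi)\le\langle\rho,W\rangle+H\Delta\le\langle\rho,U\rangle+\eta\|b\|_1+\epsilon_0,$$
which is (4). $\square$

## C Proof of Theorem 3

Write $g=g_\sigma$. Let $h(s)\le x_\sigma(s)$ be the probability that an episode of $\sigma$ started from $\rho$ visits $s$. Define the costs
$$c(s,\bot)=g(s),\qquad c(s,a)=h(s)\ \text{ for }a\ne\bot.$$
Let $\sigma_U$ be the policy that follows $f$ on $U\subseteq\mathcal S$ and $\sigma$ elsewhere. Episodes of $\sigma$ and $\sigma_U$ can be coupled to agree unless the former plays an action other than $f(s)$ at some $s\in U$. For fixed $f$ and $U$, a union bound gives
$$\mathrm{TV}(\text{episode of }\sigma,\ \text{episode of }\sigma_U)\le\sum_{s\in U}c(s,f(s)).\tag{6}$$

**Step 1: typical policies.** By Lemma 3(c), $h(s)\,\mathbb P(f(s)\ne\bot)\le g(s)$. Hence $\mathbb E\,c(s,f(s))\le2g(s)$. By Lemma 3(a),
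$$\mathbb E[c(s,f(s))\,x_f(s)]=\sum_ac(s,a)x_\sigma(s,a)\le2g(s)x_\sigma(s).$$
Define $\Gamma(f)=\sum_sc(s,f(s))\min\{1,2p\,x_f(s)\}$. Use the first bound where $g(s)>2\eta$ and the second elsewhere. This gives
$$\mathbb E\,\Gamma(f)\le\Gamma_0:=4\sum_s(g(s)-\eta)_++8p\eta H.$$
Call $f$ *typical* if $\Gamma(f)\le16\Gamma_0$. This event has probability at least $15/16$ and does not depend on $k$. Put $\Phi=32\Gamma_0$.

**Step 2: an upper bound on a moment.** Fix $k$. For an episode, let $Y\in[1,2]$ be $2$ minus the value of $r_k$ at its last pair. Under any policy $\sigma'$, the mean of $Y$ is $\psi(\sigma'):=2-V_k(\sigma')/H$.

Draw $f$, and then draw $p$ independent episodes of $f$ from $\rho$, with values $Y_1,\dots,Y_p$. Let $U_j$ be the set of states visited by the first $j$ episodes, and let $\Phi_j=\sum_{s\in U_j}c(s,f(s))$. The sequence $\Phi_j$ is nondecreasing, and $\Phi_j$ is determined by the first $j$ episodes.

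As a function of $f$, the likelihood of these episodes is a constant times the indicator that $f$ agrees with the observed actions. By Lemma 3(b), the conditional law of $f$ is therefore $\mathbb Q_{\sigma_{U_j}}$. Lemma 3(a) and (6) give
$$\mathbb E[Y_{j+1}\mid\text{first }j\text{ episodes}]=\psi(\sigma_{U_j})\le\psi(\sigma)+\Phi_j.$$
Removing the factors one at a time, starting from the last, yields
$$\mathbb E\big[Y_1\cdots Y_p\,\mathbf 1\{\Phi_p\le\Phi\}\big]\le(\psi(\sigma)+\Phi)^p.\tag{7}$$

**Step 3: a lower bound on the same moment.** Fix a typical $f$, and reweight each episode by the density $Y/\psi(f)\le2$. A reweighted episode visits $s$ with probability at most $2x_f(s)$. So the reweighted mean of $\Phi_p$ is at most $\Gamma(f)\le\Phi/2$. Markov's inequality gives
$$\mathbb E\big[Y_1\cdots Y_p\,\mathbf 1\{\Phi_p\le\Phi\}\mid f\big]\ge\psi(f)^p/2.$$
Together with (7), this shows that $\mathbb E[\psi(f)^p\mathbf 1\{f\text{ typical}\}]\le2(\psi(\sigma)+\Phi)^p$.

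Let $\ell=\ln(32(K+1))$. By Markov's inequality, the probability that $f$ is typical and $\psi(f)>e^{\ell/p}(\psi(\sigma)+\Phi)$ is at most $2e^{-\ell}$. Take a union bound over $k$. With probability at least $7/8$, every $k$ satisfies
$$\frac{V_k(\sigma)-V_k(f)}{H}=\psi(f)-\psi(\sigma)\le\Phi+\psi(f)(1-e^{-\ell/p})\le\Phi+\frac{2\ell}{p}.\qquad\square$$

## D Proof of Theorem 4

**Evaluating a fixed policy.** Let $\pi$ be independent of $\widehat{\mathcal P}$, and let $v_k\in[0,H]^{\mathcal S}$ be its true value function for $r_k$. Subtracting the two Bellman equations gives
$$|\widehat V_k(\pi)-V_k(\pi)|\le H\max_{s,a}|(\widehat{\mathcal P}_{s,a}-\mathcal P_{s,a})v_k|.$$
By Hoeffding's inequality, this is at most $H^2\sqrt{\Lambda/m}\le\epsilon_0$ for all $k$, except with probability $2SA(K+1)e^{-2\Lambda}\le\beta e^{-\Lambda}/4$.

Apply this to $\pi^*$ in the planning model and to each candidate in the validation model. Since $R+1\le e^\Lambda$, all these estimates are $\epsilon_0$-accurate except with probability $\beta/4$.

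**Planning.** Condition on planning samples for which $\pi^*$ is evaluated accurately and Theorem 2 holds. Then $\pi^*$ is feasible in the planning step, so
$$y_0\ge V_0(\pi^*)-\epsilon_0,\qquad y_k\ge\xi_k-\epsilon_0\quad(k\ge1).\tag{8}$$
Theorem 2, applied to $\widehat\pi$, shows that $\mathcal C$ contains a true occupation measure divided by $H$.

**Repair.** Lemma 4 and Markov's inequality give $\|x_\sigma-H\bar\mu\|_1\le\epsilon_0/H$ with probability at least $7/8$. Since $\bar\mu\in\mathcal C$, this implies
$$V_k(\sigma)\ge y_k-2\epsilon_0\ \text{ for all }k,\qquad\sum_s(g_\sigma(s)-\eta)_+\le\epsilon_0/H.$$

**Rounding.** With the parameters (2), Theorem 3 bounds the loss by $(2+256+128)\epsilon_0$ with probability at least $7/8$. The $S$ episodes need at most $SH$ queries in expectation, so the rounding is abandoned with probability at most $1/8$. Each repetition thus produces, with probability at least $5/8$, a candidate with $V_k\ge y_k-388\epsilon_0$ for all $k$. All $R$ repetitions fail with probability at most $\beta/4$.

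**Validation.** Selecting a candidate loses at most another $2\epsilon_0$. By (8), the output is a $391\epsilon_0$-solution, and hence an $\epsilon$-solution. The total failure probability is at most $\beta/8+\beta/4+\beta/4<\beta$. The number of queries is at most
$$2SAm+R(2T+8SH)=\mathcal O(SAH^7\Lambda^4/\epsilon^3).$$

**Planning alone.** Now let $m=\lceil CSH^3\Lambda/\epsilon_0^2\rceil$. The method of types gives
$$\mathbb P\big(\mathrm{KL}(\widehat{\mathcal P}_{s,a}\|\mathcal P_{s,a})>t\big)\le(m+1)^Se^{-mt}.$$
Here $\ln(m+1)=\mathcal O(\Lambda+\ln C)$. For large $C$, all these divergences are therefore at most $2\epsilon_0^2/H^3$ with probability at least $1-\beta$.

For any policy, the chain rule then bounds the divergence between its empirical and true episode laws by $2\epsilon_0^2/H^2$. Pinsker's inequality bounds their total variation distance by $\epsilon_0/H$. Hence $|\widehat V_k(\pi)-V_k(\pi)|\le\epsilon_0$ for all $\pi$ and $k$, and $\widehat\pi$ is a $2\epsilon_0$-solution. $\square$

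## E Supporting Lemmas

**Lemma 1.** *Let $D\ge1$ be an integer and $L=8D$. There are laws $\omega_0,\omega_1$ on $[-L,L]$ with second moment $1$ and equal moments up to order $D$, whose first absolute moments $\zeta_0,\zeta_1\in[0,1]$ satisfy $\zeta_1-\zeta_0\ge1/4$.*

*Proof.* Suppose that a polynomial $P$ of degree at most $D$ approximates $x^{-1/2}$ on $[1,L^2]$ with uniform error below $1/8$. Then $|P|\le9/8$ there, and $P(1)-P(4)>1/4$. The Markov brothers' inequality gives $|P'|\le\frac{2D^2}{L^2-1}\cdot\frac98\le\frac1{28}$, which is a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure on $[1,L^2]$ of norm $2$ annihilates all such polynomials and integrates $x^{-1/2}$ to at least $1/4$. It annihilates constants, so its positive and negative parts are probability laws. Let $X_1$ and $X_0$ have these laws, respectively.

Given $X_i$, set $Z=\pm\sqrt{X_i}$ with a fair sign with probability $1/X_i$, and set $Z=0$ otherwise. Let $\omega_i$ be the law of $Z$. Its odd moments vanish, $\mathbb EZ^{2l}=\mathbb EX_i^{l-1}$ for $l\ge1$, and $\mathbb E|Z|=\mathbb EX_i^{-1/2}$. $\square$

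**Lemma 2.** *For a distribution $\lambda$ on $\{0,\dots,K\}$ and $b\in\mathbb R_+^{\mathcal S}$, let $W_{\lambda,b}$ be the optimal value function of the true MDP with reward $r_\lambda(s,a)-b(s)$. With the parameters (2) and probability at least $1-\beta/8$,*
$$H(\widehat{\mathcal P}_{s,a}-\mathcal P_{s,a})W_{\lambda,b}\le\eta\|b\|_1+\epsilon_0$$
*for all $(s,a)$ and all $(\lambda,b)$ such that $W_{\lambda,b}\in[0,H]^{\mathcal S}$.*

*Proof.* For an integer $B\ge1$, let $\mathcal F_B=\{W_{\lambda,b}/H:\|b\|_1\le B\}\cap[0,1]^{\mathcal S}$. The function $W_{\lambda,b}/H$ is $1$-Lipschitz in the reward, in the supremum norm. We first cover $\mathcal F_B$ at a scale $\alpha\le1$.

Rounding $b$ down to multiples of $\alpha$ leaves at most $(S+1)^{B/\alpha}$ vectors. Next replace $\lambda$ by the empirical law of $\lceil\ln(2SA)/\alpha^2\rceil$ draws from it. By Hoeffding's inequality and a union bound, some outcome changes $r_\lambda$ by at most $\alpha$ at every pair. So $\mathcal F_B$ has a $2\alpha$-net, independent of the samples, whose log-cardinality is at most
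$$E(B,\alpha)=B\Lambda/\alpha+2\Lambda^2/\alpha^2.$$

Let $\alpha_j=2^{-j}$ and $J=\lceil\log_2(16H^2/\epsilon_0)\rceil\le2\Lambda$. For $v\in\mathcal F_B$, let $v_j$ be a nearest net point at scale $\alpha_j$, with $v_0=0$. Each link $v_j-v_{j-1}$ has norm at most $6\alpha_j$, and there are at most $e^{2E(B,\alpha_j)}$ such links. Put
$$t_{B,j}=2E(B,\alpha_j)+\Lambda+B+j\le3B\Lambda/\alpha_j+6\Lambda^2/\alpha_j^2.$$
By Hoeffding's inequality,
$$(\widehat{\mathcal P}_{s,a}-\mathcal P_{s,a})(v_j-v_{j-1})\le6\alpha_j\sqrt{2t_{B,j}/m}$$
holds for all pairs, all $B$ and $j$, and all links, except with probability $SAe^{-\Lambda}\sum_{B,j\ge1}e^{-B-j}\le\beta/8$.

Sum over $j\le J$, taking $B=\lfloor\|b\|_1\rfloor+1$. For an absolute constant $C_1$,
$$H(\widehat{\mathcal P}_{s,a}-\mathcal P_{s,a})W_{\lambda,b}\le4H^2\alpha_J+C_1H^2\sqrt{\frac{\|b\|_1\Lambda}{m}}+\frac{C_1H^2\Lambda^2}{\sqrt m}.$$
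The first term is at most $\epsilon_0/4$. The second is at most $\eta\|b\|_1+C_1^2H^4\Lambda/(4\eta m)$, where $\eta\ge\epsilon_0^2/(2H^3\Lambda)$. For large $C$ in (2), this remainder and the third term are each at most $\epsilon_0/4$. $\square$

**Lemma 3.** *For a policy $\sigma$ of a finite discounted MDP, let $P_\sigma$ be its state transition matrix and let $d(\sigma)=\det(\mathrm{Id}-\gamma P_\sigma)$. Last-exit rounding outputs the deterministic policy $f$ with probability*
$$\mathbb Q_\sigma(f)=\frac{d(f)}{d(\sigma)}\prod_s\sigma(f(s)|s).$$
*This law has the following properties.*

*(a) $\mathbb E\,x_f=x_\sigma$.*

*(b) Given the actions of $f$ on a set $U$, the law of $f$ is $\mathbb Q_{\sigma_U}$, where $\sigma_U$ uses these actions on $U$ and follows $\sigma$ elsewhere.*

*(c) $h(s)\,\mathbb Q_\sigma(f(s)=a)\le x_\sigma(s,a)$, where $h(s)$ is the probability that an episode of $\sigma$ started from $\rho$ visits $s$.*

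*Proof.* The matrix $\mathrm{Id}-tP_\sigma$ is invertible for all $t\in[0,\gamma]$, so $d(\sigma)>0$. Row $s$ of $\mathrm{Id}-\gamma P_\sigma$ is the $\sigma(\cdot|s)$-average of the rows for single actions. Multilinearity of the determinant shows that $\mathbb Q_\sigma$ sums to one.

For any reward $r$, let $r_\sigma(s)=\sum_a\sigma(a|s)r(s,a)$. Then
$$d(\sigma)\langle x_\sigma,r\rangle=-\det\begin{pmatrix}\mathrm{Id}-\gamma P_\sigma&r_\sigma\\ \rho^\top&0\end{pmatrix}.$$
Expanding the first $S$ rows in the same way proves (a). Property (b) follows directly from the formula for $\mathbb Q_\sigma$.

Fix $s$, and let $\sigma^a$ play $a$ at $s$ and follow $\sigma$ elsewhere. Let $G_\sigma=(\mathrm{Id}-\gamma P_\sigma)^{-1}(s,s)\ge1$, the expected number of visits to $s$ in an episode started there. By Cramer's rule, $G_\sigma d(\sigma)$ does not depend on row $s$. Hence
$$\mathbb Q_\sigma(f(s)=a)=\sigma(a|s)\frac{d(\sigma^a)}{d(\sigma)}=\frac{G_\sigma\,\sigma(a|s)}{G_{\sigma^a}}.\tag{9}$$
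Since $x_\sigma(s)=h(s)G_\sigma$, this proves (c).

Finally, $1/G_{\sigma^a}$ is the probability of never returning to $s$ after playing $a$ there. Summing over the time of the last visit shows that (9) is the probability that the last action at $s$ is $a$. By (b), rounding the states in turn samples from $\mathbb Q_\sigma$. $\square$

**Lemma 4.** *Let $\mathcal C$ be a known polytope of distributions on the $I=S(A+1)$ pairs of an augmented MDP. Suppose it contains $\mu^\circ=x_{\sigma^\circ}/H$ for some policy $\sigma^\circ$. With $2T$ queries one can find $\bar\mu\in\mathcal C$ whose induced policy $\sigma$ satisfies*
$$\mathbb E\|x_\sigma-H\bar\mu\|_1\le10H^2\sqrt{I\ln I/T}.$$

*Proof.* For a pair $i=(s,a)$, let $z_i=\mathbf e_s-\gamma\mathcal P_{s,a}-(1-\gamma)\rho$, where $\mathbf e_s$ is a coordinate vector. Write $z(\mu)=\sum_i\mu_iz_i$, so that $z(\mu^\circ)=0$. One query gives an unbiased estimate of $z_i$ with $\ell_1$ norm at most $2$.

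Start from $v_1=0$ and from the KL projection $\mu_1$ of the uniform distribution onto $\mathcal C$. At step $t$, make two updates.

- Draw $i\sim\mu_t$ and an estimate $\widehat z_t$ of $z_i$. Let $v_{t+1}$ be $v_t+\sqrt{S/(4T)}\,\widehat z_t$, clipped to $[-1,1]^{\mathcal S}$.
- Draw $j$ uniformly and an estimate $\widehat z'_t$ of $z_j$. Put $\ell_t=I(2+\langle v_t,\widehat z'_t\rangle)\mathbf e_j\ge0$. Let $\mu_{t+1}$ be the KL projection of $(\mu_t(i)e^{-\alpha\ell_t(i)})_i$ onto $\mathcal C$, where $\alpha=\sqrt{\ln I/(8IT)}$.

The standard regret bounds for Euclidean and entropic mirror descent (Lattimore and Szepesvári, 2020, Chapter 28) give
$$\Big\|\sum_t\widehat z_t\Big\|_1-\sum_t\langle v_t,\widehat z_t\rangle\le2\sqrt{ST},\qquad\sum_t\langle\mu_t-\mu^\circ,\ell_t\rangle\le\frac{\ln I}{\alpha}+\frac\alpha2\sum_{t,i}\mu_t(i)\ell_t(i)^2.$$
Given the past, both $\langle v_t,\widehat z_t\rangle$ and $\langle\mu_t-\mu^\circ,\ell_t\rangle$ have mean $\langle v_t,z(\mu_t)\rangle$. Also $\mathbb E\sum_i\mu_t(i)\ell_t(i)^2\le16I$. Orthogonality of martingale differences gives $\mathbb E\|\sum_t(\widehat z_t-z(\mu_t))\|_1\le2\sqrt{ST}$. Combining these facts, the average $\bar\mu=\frac1T\sum_t\mu_t$ satisfies
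$$\mathbb E\|z(\bar\mu)\|_1\le4\sqrt{S/T}+6\sqrt{I\ln I/T}\le10\sqrt{I\ln I/T}.$$

The state marginals of $H\bar\mu$ and $x_\sigma$ differ by $(\mathrm{Id}-\gamma P_\sigma^\top)^{-1}Hz(\bar\mu)$, whose $\ell_1$ norm is at most $H^2\|z(\bar\mu)\|_1$. Both measures choose actions according to $\sigma$, so the same bound holds for state-action pairs. $\square$
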